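# Estimation with Overlapping Sources of Uncertainties: Exact Solutions and the Limits of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study worst-case least-squares estimation when the prior information consists of many norm bounds on overlapping parts of the data. Each unknown perturbation parameter enters a single measurement, but a bound may couple any number of measurements. For bounds in the spectral or Frobenius norm, whatever their number and overlap, the problem is exactly a semidefinite program and its solution obeys an orthogonality condition. We then determine the effect of also admitting bounds in any other norm on matrices of a fixed size. Unless P = NP, the optimal cost remains computable to every fixed accuracy in polynomial time if, and only if, the unit ball of that norm is an intersection of ellipsoids with no cross terms between rows. More generally, the intersection of all such ellipsoids containing the ball is the smallest enlargement of it that permits a certified design in polynomial time. For example, nuclear-norm bounds on $d\times d$ blocks must be relaxed by exactly $\sqrt d$. We give applications to antenna arrays and to image separation.

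## 1. Introduction and problem formulation

Sayed and Chandrasekaran [1] considered least-squares estimation with bounded data uncertainties (BDU), with a separate bound on each block of columns of the data matrix. They wanted an estimate that uses every bound without exaggerating any of them, can be computed efficiently, and keeps the geometry of least squares. For column blocks they obtained a closed form for the worst-case residual, now known as the group square-root Lasso cost [2]. The case of a single bound is treated in [3, 4].

Prior information often has a less convenient shape. There may be one bound for each user, another for each group of sensors, and tolerances on individual entries, all constraining the same perturbation. In this paper we determine which kinds of bounds can be combined freely, and by how much the other kinds must be relaxed.

Let $A$ be an $N\times n$ matrix of rank $n$, and let $b\in\mathbb R^N$. Measurement $j$ has its own vector $\zeta_j$ of unknown parameters, possibly empty. The $j$-th row of $[\delta A\ \ \delta b]$ is $(H_j\zeta_j)^T$, where $H_j$ is known. The $i$-th source of uncertainty concerns a list $S_i$ of distinct measurements and imposes the bound

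$$\operatorname{col}\{(F_{ij}\zeta_j)^T:\ j\in S_i\}\in\mathcal Z_i,\qquad 1\le i\le K. \tag{1}$$

Here the $F_{ij}$ are known matrices and $\mathcal Z_i$ is the unit ball of a matrix norm. We set $F_{ij}=0$ for $j\notin S_i$. We assume that the set $\mathcal U$ of all $\zeta$ satisfying (1) is bounded, that is, $\sum_iF_{ij}^TF_{ij}\succ0$ for each $j$. The problem is

$$\min_x J(x),\qquad J(x)\triangleq\max_{\zeta\in\mathcal U}\|(A+\delta A)x-(b+\delta b)\|. \tag{2}$$

The notation $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix.

This formulation includes [1]. It also includes simultaneous bounds on arbitrary submatrices or weighted patterns of entries, and sums of such perturbations. It does not include a parameter that is repeated in several rows, as in a Toeplitz perturbation.

For a $d\times m$ matrix $Z$, write $z_j^T$ for its $j$-th row. We define the *envelope* $\widehat{\mathcal Z}$ of a unit ball $\mathcal Z$ to be the intersection of all sets of the form

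$$\Big\{Z:\ \sum_j z_j^TQ_jz_j\le1\Big\},\qquad Q_j\succeq0, \tag{3}$$

that contain $\mathcal Z$. We call the norm *row-quadratic* if $\widehat{\mathcal Z}=\mathcal Z$. The spectral norm is row-quadratic, since its ball is described by $\sum_j(v^Tz_j)^2\le1$ for all unit vectors $v$. So are the Schatten and entrywise $p$-norms for $p\ge2$, by duality for the exponent $p/2$.

Our main result, Theorem 2, shows that the envelope marks the exact limit of efficient design for every norm on matrices of a fixed size. One can always do as well as if $\mathcal Z$ had been replaced by $\widehat{\mathcal Z}$. Certifying the same for an enlarged ball that omits even one point of $\widehat{\mathcal Z}$ is NP-hard.

Earlier work treats particular uncertainty sets. Exact solutions are known for interval, single-ellipsoid and unstructured uncertainty [5, Ch. 6], and for sets that reduce to regularization [6]. General intersections of ellipsoids are NP-hard and have safe approximations that lose a logarithmic factor [5, Ch. 7], [7]. Constant-factor approximation of quadratic maximization over convex bodies is studied in [8]. The closest qualitative antecedent of our converse is [9], where linear programming becomes NP-hard once a semialgebraic relation that is not essentially convex is added. We know of no earlier classification of norms for (2), and no earlier determination of the necessary enlargement.

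Several of our tools are borrowed. For vectors, the envelope is the quadratically convex hull of [10]. The rank reduction in Lemma 2 is familiar in beamforming [11], and the lifting in Theorem 3 is in the spirit of [12]. The hardness proof follows the pattern of reductions for promise constraint satisfaction [13, 14], where topological arguments go back to [15].

## 2. Worst-case perturbations

We first describe the envelope by second moments.

**Lemma 1** *A matrix $Z$ belongs to $\widehat{\mathcal Z}$ if, and only if, there is a random matrix $W$, taking finitely many values in $\mathcal Z$, whose rows satisfy $z_jz_j^T\preceq\mathbb E\,w_jw_j^T$ for all $j$.*

**Proof:** If $W$ exists, averaging shows that $Z$ lies in every set (3) that contains $\mathcal Z$.

Conversely, consider the tuples $(X_1,\dots,X_d)$ of symmetric matrices such that $X_j\preceq\mathbb E\,w_jw_j^T$ for some such $W$ and all $j$. They form a closed convex set, being the sum of a compact convex set and a closed cone. If $(z_jz_j^T)_j$ lies outside this set, it is strictly separated from it by a functional $\sum_j\operatorname{tr}Q_jX_j$. The functional is bounded above on the set, which forces $Q_j\succeq0$. After scaling, it defines a set (3) that contains $\mathcal Z$ but not $Z$. ◇

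The $j$-th entry of the residual in (2) is

$$e_j=r_j+c_j^T\zeta_j,\qquad r=Ax-b,\qquad c_j=H_j^T\operatorname{col}\{x,-1\}.$$

When all the norms are row-quadratic, $\mathcal U$ is described by a family of inequalities $\sum_j\zeta_j^TQ_j\zeta_j\le1$ with $Q_j\succeq0$. Let $\mathcal G$ be the set of tuples $G_j\succeq0$ that satisfy the corresponding inequalities $\sum_j\operatorname{tr}Q_jG_j\le1$. This set is convex, and it is compact because $\mathcal U$ is bounded. It contains $(\zeta_j\zeta_j^T)_j$ for every $\zeta\in\mathcal U$, and

$$G\in\mathcal G\ \text{ and }\ \zeta_j\zeta_j^T\preceq G_j\ \text{ for all }j\quad\Longrightarrow\quad\zeta\in\mathcal U. \tag{4}$$

In particular, the sign of each $\zeta_j$ can be changed separately without leaving $\mathcal U$.

**Lemma 2** *If all the norms are row-quadratic, then*

$$J(x)^2=\max_{G\in\mathcal G}\ \sum_j\Big(|r_j|+\sqrt{c_j^TG_jc_j}\Big)^2, \tag{5}$$

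*and the function being maximized is concave in $G$.*

**Proof:** Concavity follows on expanding the square. Taking $G_j=\zeta_j\zeta_j^T$ shows that the right side is at least $J(x)^2$. Conversely, given $G\in\mathcal G$, put

$$\zeta_j=\pm\,G_jc_j\big/\sqrt{c_j^TG_jc_j},$$

with the sign of $r_j$, and put $\zeta_j=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $\zeta_j\zeta_j^T\preceq G_j$, so $\zeta\in\mathcal U$ by (4). Its residual has $|e_j|=|r_j|+(c_j^TG_jc_j)^{1/2}$. ◇

**Lemma 3** *Suppose every bound is in the spectral or Frobenius norm. Then $J(x)^2$ is the minimum of $\sum_i\lambda_i+\sum_j\tau_j$ subject to $\Lambda_i\succeq0$ and*

$$\begin{bmatrix}\tau_j&0&r_j\\0&\sum_iF_{ij}^T\Lambda_iF_{ij}&c_j\\ r_j&c_j^T&1\end{bmatrix}\succeq0,\qquad1\le j\le N, \tag{6}$$

*where $\lambda_i=\operatorname{tr}\Lambda_i$ for a spectral bound and $\Lambda_i=\lambda_iI$ for a Frobenius bound.*

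**Proof:** In $\mathcal G$, a spectral bound reads $\sum_jF_{ij}G_jF_{ij}^T\preceq I$. A Frobenius bound says that the trace of this sum is at most one. The $j$-th term of (5) is the maximum of

$$r_j^2+2r_jc_j^Tg_j+c_j^TG_jc_j\quad\text{over all } g_j \text{ with}\quad\begin{bmatrix}1&g_j^T\\g_j&G_j\end{bmatrix}\succeq0.$$

Thus (5) is a semidefinite program. It is bounded, and strictly feasible at $g_j=0$ with $G_j$ a small multiple of $I$. Its dual therefore attains the same value. The dual has the stated objective and the constraints

$$\operatorname{diag}\Big\{\tau_j,\ \sum_iF_{ij}^T\Lambda_iF_{ij}\Big\}\succeq\begin{bmatrix}r_j\\c_j\end{bmatrix}\begin{bmatrix}r_j\\c_j\end{bmatrix}^T,$$

which are equivalent to (6) by a Schur complement. ◇

## 3. The orthogonality condition

The worst-case residual need no longer be collinear with $Ax-b$, as it is in [1]. The orthogonality condition nevertheless survives, with a correction only for measurements that the nominal model fits exactly.

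**Theorem 1** *Suppose all the norms are row-quadratic. Then $\hat x$ solves (2) if, and only if, some worst-case perturbation at $\hat x$, with residual $e$, satisfies*

$$(\Sigma A+\delta A)^Te=0 \tag{7}$$

*for a matrix $\Sigma=\operatorname{diag}\{\sigma_j\}$ with $|\sigma_j|\le1$, and with $\sigma_j=1$ whenever $(A\hat x-b)_j\ne0$.*

**Proof:** The function $J^2$ is a maximum of convex quadratics over a compact set. By the subdifferential formula for such maxima, $\hat x$ is optimal exactly when some finitely supported distribution on its worst-case perturbations satisfies

$$\mathbb E\,(A+\delta A)^Te=0. \tag{8}$$

Assume (7). For each $j$ with $r_j=0$, multiply $\zeta_j$ by a random sign of mean $\sigma_j$. This multiplies $e_j$ and the $j$-th row of $\delta A$ by the same sign. Every outcome is a worst case, and (7) becomes (8).

Conversely, assume (8). Let $\hat e_j=\pm(\mathbb E\,e_j^2)^{1/2}$, with the sign chosen so that $r_j\hat e_j\ge0$. Then $\|\hat e\|=J(\hat x)$. Define

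$$\hat\zeta_j=\mathbb E[e_j\zeta_j]/\hat e_j,\qquad\sigma_j=\mathbb E[e_j]/\hat e_j,$$

taking $\hat\zeta_j=0$ and $\sigma_j=1$ when $\hat e_j=0$. By Cauchy–Schwarz, $|\sigma_j|\le1$ and $\hat\zeta_j\hat\zeta_j^T\preceq\mathbb E\,\zeta_j\zeta_j^T$. Hence $\hat\zeta\in\mathcal U$ by (4). Moreover,

$$\hat e_j\,(r_j+c_j^T\hat\zeta_j)=\hat e_j^{\,2}+(1-\sigma_j)\,r_j\hat e_j\ \ge\ \hat e_j^{\,2}.$$

The residual of $\hat\zeta$ has norm at most $\|\hat e\|$, so it must equal $\hat e$. Thus $\hat\zeta$ is a worst case, and $\sigma_j=1$ whenever $r_j\ne0$. With these definitions, (8) is (7) for $\hat\zeta$. ◇

In the setting of [1], $r_j=0$ implies $e_j=0$. One can then take $\Sigma=I$, which is the form found there.

## 4. The case of all other norms

Fix the unit balls $\mathcal Z\subseteq\mathcal Z'$ of two norms on $d\times m$ matrices. A *$\mathcal Z$-bound* is a bound (1) with $\mathcal Z_i=\mathcal Z$, and to *relax* it is to replace $\mathcal Z$ by $\mathcal Z'$. We write $J'$ for the cost when all $\mathcal Z$-bounds are relaxed and the other bounds are unchanged. Throughout this section we assume

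$$\widehat{\mathcal Z}\not\subseteq\mathcal Z'. \tag{9}$$

We first build a finite system of bounds in which averaging the squares of feasible points leads outside even the relaxed system. Each measurement in it has one distinguished scalar parameter $u_k$ and some auxiliary parameters. We call $u$ feasible if the auxiliary parameters can be chosen to satisfy the bounds.

**Lemma 4** *Under (9), there exist a finite system of $\mathcal Z$-bounds with rational coefficients on $P$ measurements, feasible vectors $u^1,\dots,u^q\in(-1,1)^P$, probabilities $\mu_1,\dots,\mu_q$, and $\delta\in(0,1]$ with the following properties. Put $t_k^l=(u_k^l)^2$ and $\bar t_k=\sum_l\mu_lt_k^l$.*

*(a) Every number $(1-t_k^l)^{1/2}$ is rational.*

*(b) No $u$ that is feasible for the relaxed system has $u_k^2\ge\bar t_k-\delta$ for all $k$.*

**Proof:** *Reduction to vectors.* Choose $Z^\circ\in\widehat{\mathcal Z}\setminus\mathcal Z'$. By strict separation, there are nonzero rational vectors $v_1,\dots,v_d$ with

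$$\sum_jv_j^Tz_j^\circ>h\triangleq\max_{Z\in\mathcal Z'}\sum_jv_j^Tz_j.$$

Let $\mathcal Y\subset\mathbb R^d$ be the image of $\mathcal Z$ under $Z\mapsto(v_j^Tz_j)_j$. It is a symmetric convex body. By scaling the $v_j$, we may assume $\mathcal Y\subset(-1,1)^d$.

If $y_1,\dots,y_d$ belong to distinct measurements, the condition $y\in\mathcal Y$ can be written as a $\mathcal Z$-bound. Take the rows

$$z_j=y_jv_j/\|v_j\|^2+V_j\xi_j,$$

where the columns of $V_j$ are a rational basis of $v_j^\perp$ and $\xi_j$ is a new auxiliary parameter. The relaxed bound implies $\sum_jy_j\le h$.

Lemma 1 supplies a finitely valued random vector $Y\in\mathcal Y$ with

$$\sum_j(\mathbb E\,Y_j^2)^{1/2}>h. \tag{10}$$

After shrinking $Y$ slightly, we may assume that its values are interior to $\mathcal Y$.

*The system.* Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, and let $g$ be uniform on $\mathbb S$ and independent of $Y$. Let $\chi(t)$ be $t/\beta$ clipped to $[-1,1]$. The number $\mathbb E\,\chi(g^Ts)^2$ is the same for all $s\in\mathbb S$ and tends to one as $\beta\to0$. By (10), we can fix $\beta>0$ so that the numbers $a_j^2=\mathbb E\,Y_j^2\chi(g^Ts)^2$, with $a_j\ge0$, satisfy $\sum_ja_j>h$.

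For $\rho>0$, choose a finite set $\mathcal N=-\mathcal N\subset\mathbb S$ such that every point of $\mathbb S$ is at distance less than $\rho$ from $\mathcal N$. Introduce one measurement for each $j\le d$ and each pair $\{s,-s\}\subset\mathcal N$. Its distinguished parameter is $u_j(s)$, with the convention $u_j(-s)=-u_j(s)$. Impose

$$(u_1(s_1),\dots,u_d(s_d))\in\mathcal Y \tag{11}$$

whenever $s_1,\dots,s_d\in\mathcal N$ are within $2\rho$ of each other.

*Feasible points.* Consider $u_j(s)=Y_j\chi(g^Ts)$. Each vector in (11) then differs from $\chi(g^Ts_1)Y$ by at most $2\rho/\beta$ in each entry. The finitely many segments $[-Y,Y]$ form a compact subset of the interior of $\mathcal Y$. We can therefore fix $\rho$ so small that, for every outcome of $(Y,g)$, all vectors in (11) are interior to $\mathcal Y$.

The mean of $u_j(s)^2$ is $a_j^2$. By Carathéodory's theorem, finitely many outcomes with suitable probabilities give the same means. Rational points are dense on the unit circle, so an arbitrarily small change in these outcomes achieves (a) and preserves feasibility. Since $\sum_ja_j>h$, we can make this change, and $\delta$, so small that $u_k^2\ge\bar t_k-\delta$ for all $k$ implies

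$$\sum_j|u_j(s_j)|>h\qquad\text{for all }s_1,\dots,s_d\in\mathcal N. \tag{12}$$

*The relaxed system.* Let $u$ be feasible for the relaxed system. Choose signs $\sigma_j(s)=-\sigma_j(-s)$ with $\sigma_j(s)u_j(s)=|u_j(s)|$, and define

$$f_j(w)=\sum_{s\in\mathcal N}\sigma_j(s)\max\{\rho-\|w-s\|,\,0\}.$$

The map $f:\mathbb S\to\mathbb R^d$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $w$. At least one weight in each sum is positive, so for every $j$ there is $s_j\in\mathcal N$ within $\rho$ of $w$ with $\sigma_j(s_j)=1$. The relaxed form of (11) applies to these points and gives $\sum_j|u_j(s_j)|\le h$. Thus (12) fails, which proves (b). ◇

We shall use the hardness of Label Cover, a consequence of the PCP theorem and parallel repetition [16, 17]. An instance is a bipartite graph with degrees between $1$ and $D$. Each edge $(v,w)$, with $v$ on the left, carries a map $\pi_{vw}$ from $\{1,\dots,L\}$ to itself. A labeling of the vertices satisfies the edge if $\pi_{vw}$ sends the label of $v$ to the label of $w$. *For every $\nu>0$ there are constants $L,D$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\nu$ of the edges.*

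**Lemma 5** *Under (9), there is $c>0$ for which the following task is NP-hard. Given a rational problem (2) and a rational number $\Theta\ge1$, distinguish*

$$\min_xJ(x)^2\ge\Theta\qquad\text{from}\qquad\min_xJ'(x)^2\le(1-c)\,\Theta.$$

*This holds with $n=1$ and $\delta b=0$, using only $\mathcal Z$-bounds and Euclidean bounds on vectors.*

**Proof:** Take the system of Lemma 4, put $\theta=\delta^2/(8P)$, and take a Label Cover instance with $\nu=\theta/4$. Let it have $n_V$ vertices, $n_L$ left vertices and $n_E$ edges.

*Construction.* For every vertex $v$ and label $a$, introduce a measurement with a scalar parameter $y_{v,a}$, and write $\alpha_{v,a}=y_{v,a}^2$. For every left vertex $v$ and every map $f:\{1,\dots,L\}\to\{1,\dots,q\}$, introduce a copy of the system of Lemma 4, with distinguished parameters $u_{v,f,k}$. Add the bounds

$$\sum_a\alpha_{v,a}\le1\qquad\text{for every vertex }v, \tag{13}$$

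$$\alpha_{v,a}+\sum_{a'\ne\pi_{vw}(a)}\alpha_{w,a'}\le1\qquad\text{for every edge }(v,w)\text{ and label }a, \tag{14}$$

$$u_{v,f,k}^2+\sum_a\big(1-t_k^{f(a)}\big)\alpha_{v,a}\le1\qquad\text{for all }v,f,k. \tag{15}$$

By Lemma 4(a), these are Euclidean bounds of the form (1) with rational coefficients. Since $P,q,L,D$ are constants, the construction has polynomial size. With $M=q^LP+1$, consider maximizing

$$\Phi=M^2\sum_{v,a}\alpha_{v,a}+\sum_{v,f,k}u_{v,f,k}^2.$$

Let $\Delta_v$ and $s_{v,f,k}$ be the slacks in (13) and (15). Then

$$u_{v,f,k}^2=\Delta_v+\sum_a\alpha_{v,a}t_k^{f(a)}-s_{v,f,k}. \tag{16}$$

Put $s_v=\sum_{f,k}s_{v,f,k}$ for left vertices and $s_v=0$ for right vertices. The sum of (16) over $f$ and $k$ is

$$q^LP\Delta_v+(1-\Delta_v)C-s_v,\qquad C\triangleq q^{L-1}\sum_{l,k}t_k^l.$$

Consequently,

$$\Phi\le\Phi_0-\sum_v(\Delta_v+s_v),\qquad\Phi_0\triangleq M^2n_V+Cn_L. \tag{17}$$

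*Satisfiable instances.* Given a labeling $a(v)$ that satisfies every edge, set $y_{v,a(v)}=1$ and all other $y_{v,a}=0$. Set $u_{v,f,k}=u_k^{f(a(v))}$. All the unrelaxed bounds hold, and $\Phi=\Phi_0$.

*Other instances.* Suppose a point satisfying the relaxed bounds has $\Phi\ge\Phi_0-\theta n_E/(4D)$. Call $v$ good if $\Delta_v+s_v\le\theta/2$. By (17), at most $n_E/(2D)$ vertices are not good. Hence at least half of the edges join good vertices.

We claim that every good left vertex $v$ has a label with $\alpha_{v,a}>\theta$. Otherwise, draw the values $f(a)$ independently from $\mu$. For each $k$, the sum in (16) has mean $(1-\Delta_v)\bar t_k$ and variance at most $\sum_a\alpha_{v,a}^2\le\theta$. By Chebyshev's inequality, the probability that any of these $P$ sums deviates from its mean by more than $\delta/2$ is at most $4P\theta/\delta^2=1/2$. Thus some $f$ has

$$u_{v,f,k}^2\ge\Delta_v+(1-\Delta_v)\bar t_k-\delta/2-s_v\ge\bar t_k-\delta\qquad\text{for all }k.$$

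This contradicts Lemma 4(b) and proves the claim.

Give each good left vertex such a label $a$. If $w$ is a good neighbor, (14) gives

$$\alpha_{w,\pi_{vw}(a)}\ge\alpha_{v,a}-\Delta_w\ge\theta/2.$$

Label each right vertex $w$ at random, using $a'$ with probability at least $\alpha_{w,a'}$. The expected fraction of satisfied edges is at least $\theta/4=\nu$. Therefore, if no labeling reaches the fraction $\nu$, the relaxed maximum of $\Phi$ is at most $\Phi_0-\theta n_E/(4D)$. Since $\Phi_0=O(n_E)$, this is at most $(1-2c)\Phi_0$ for a constant $c\in(0,1/2)$.

*The estimation problem.* Give all these measurements zero nominal data. Let their entries in the column $\delta A$ be $My_{v,a}$ and $u_{v,f,k}$. Append one exact measurement with residual $\ell(x-1)$, where $\ell=\lceil\sqrt{\Phi_0}\rceil$. If $\Phi^*$ is the maximum of $\Phi$, the optimal squared cost is

$$\min_x\big[\Phi^*x^2+\ell^2(x-1)^2\big]=\psi(\Phi^*),\qquad\psi(t)\triangleq\frac{t\ell^2}{t+\ell^2}.$$

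The same formula holds for the relaxed bounds. The function $\psi$ is increasing. Because $\ell^2\ge\Phi_0\ge2$, we have $\psi((1-2c)\Phi_0)\le(1-c)\psi(\Phi_0)$ and $\psi(\Phi_0)\ge1$. Take $\Theta=\psi(\Phi_0)$. ◇

## 5. Statement of the solution

**Theorem 2** *Consider problem (2) with rational data, $\operatorname{rank}A=n$, and $\mathcal U$ bounded.*

I. *Suppose every bound is in the spectral or Frobenius norm, with no restriction on their number, sizes or overlap. Then (2) is equivalent to the semidefinite program of minimizing $\sum_i\lambda_i+\sum_j\tau_j$ under the constraints of Lemma 3, jointly in $x$ and the multipliers. It can be solved to additive accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

II. *Fix the unit balls $\mathcal Z\subseteq\mathcal Z'$ of any two norms on $d\times m$ matrices, and admit $\mathcal Z$-bounds in addition to those of part I. Consider the task of finding an estimate $\hat x$ and a number $\gamma$ such that*

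$$J(\hat x)\le\gamma\le(1+\epsilon)\min_xJ'(x)+\epsilon. \tag{18}$$

II.1 *If $\widehat{\mathcal Z}\subseteq\mathcal Z'$, this can be done in polynomial time for every fixed $\epsilon>0$.*

II.2 *Otherwise, it is NP-hard for some fixed $\epsilon>0$, even when $n=1$.*

**Proof:** The quantities $r_j$ and $c_j$ are affine in $x$, so Lemma 3 gives the equivalence in part I. Taking $x=0$ with large $\tau_j$ and large multiples of the identity for $\Lambda_i$ gives a strictly feasible point of polynomial bit size. On a sublevel set, the objective bounds the multipliers. It also bounds $x$, because $\tau_j\ge r_j^2$ and $A$ has full column rank. A sublevel set therefore has inner and outer radii of polynomial bit size, and the ellipsoid method applies [18].

For II.1, the boundary of $(1+\epsilon)\widehat{\mathcal Z}$ is compact, and each of its points strictly violates some inequality (3) that is valid on $\mathcal Z$. Finitely many inequalities thus exclude the whole boundary. After a small change we may take $Q_j=R_j^TR_j$ in each of them, with $R_j$ rational. They define a convex set $\mathcal Z_\epsilon$ with

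$$\mathcal Z\subseteq\mathcal Z_\epsilon\subseteq(1+\epsilon)\mathcal Z'.$$

A $\mathcal Z_\epsilon$-bound consists of a constant number of Frobenius bounds, so part I applies to the resulting cost $J_\epsilon$. The relaxed uncertainty set is centrally symmetric, and

$$\|r+(1+\epsilon)u\|\le(1+\tfrac\epsilon2)\|r+u\|+\tfrac\epsilon2\|r-u\|.$$

Hence $J\le J_\epsilon\le(1+\epsilon)J'$, which gives (18).

For II.2, every $\gamma$ in (18) is at least $\min J$. For small fixed $\epsilon$, it therefore distinguishes the two cases of Lemma 5. ◇

Taking $\mathcal Z'=\mathcal Z$ classifies all norms. Unless P = NP, *a norm can be added to the spectral and Frobenius norms without loss of tractability if, and only if, it is row-quadratic.*

Taking $\mathcal Z'=t\mathcal Z$ with $t\ge1$ gives the exact amount of conservatism that any other norm requires. The task is tractable when $t\ge\kappa$ and NP-hard when $t<\kappa$, where

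$$\kappa\triangleq\min\{t:\ \widehat{\mathcal Z}\subseteq t\mathcal Z\}.$$

Here only the $\mathcal Z$-bounds are enlarged, whereas the conservatism factors of [5, 7] enlarge the entire uncertainty set. Three examples follow, in which vectors are regarded as matrices with one column.

| Ball $\mathcal Z$ | $\kappa$ |
|---|---|
| Schatten $p$-norm on $d\times d$ matrices, $1\le p\le2$ | $d^{1/p-1/2}$ |
| Budget set $\lVert z\rVert_\infty\le1$, $\lVert z\rVert_1\le k$ in $\mathbb R^d$, integer $1\le k\le d$ | $\sqrt{d/k}$ |
| Ellipse $z_1^2-2\rho z_1z_2+z_2^2\le1$, $0\le\rho<1$ | $\sqrt{(1+\rho)/(1-\rho)}$ |

For the upper bounds, enclose $\mathcal Z$ respectively in the Frobenius ball, in $\{\|z\|_\infty\le1,\ \|z\|^2\le k\}$, and in the circumscribed disc. For the lower bounds, apply Lemma 1:

- A single unit entry at a uniformly random diagonal position places $I/\sqrt d$ in the first envelope.
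- The indicator of a uniformly random $k$-subset places $\sqrt{k/d}\,\mathbf 1$ in the second.
- An endpoint of the major axis, with one sign changed, lies in the third.

## 6. Two applications

**Antenna arrays.** In the array example of [1], every snapshot is treated separately, so the opponents may choose a new channel error at each instant. If the error stays fixed over $T$ snapshots, the appropriate cost is

$$J(X)=\max_{\|\delta A_i\|\le\eta_i}\|(A+\delta A)X-B\|_F. \tag{19}$$

Here $B$ is $N\times T$, $X$ is $n\times T$, the $\delta A_i$ are the column blocks of $\delta A$, and $\eta_i>0$. The parameters are now shared between snapshots, so (19) lies outside (2). It is still tractable when there are at least as many antennas as signals, and this condition cannot be weakened by even one antenna. No rank assumption on $A$ is needed here.

**Theorem 3** *(a) If $N\ge\min\{n,T\}$, then $J(X)^2$ is the minimum of $\operatorname{tr}\Omega+\sum_i\eta_i^2\operatorname{tr}\Lambda_i$ subject to*

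$$\begin{bmatrix}\Omega&0&AX-B\\0&\operatorname{diag}\{\Lambda_i\}&X\\(AX-B)^T&X^T&I\end{bmatrix}\succeq0.$$

*Thus minimizing (19) is a semidefinite program.*

*(b) If $N=n-1$, evaluating $J(X)$ for a given $X$, to an accuracy specified in the input, is NP-hard. This holds even when every block is one column and $T=n+1$.*

**Proof:** (a) Put $R=AX-B$. As in Lemma 3, the stated program is the dual, with no gap, of maximizing

$$\|R\|_F^2+2\operatorname{tr}(R^T\Delta X)+\operatorname{tr}(X^TGX) \tag{20}$$

subject to $\Delta^T\Delta\preceq G$ and $G_{ii}\preceq\eta_i^2I$. This maximum is at least $J(X)^2$.

Conversely, take a feasible pair and write $\Delta=CG^{1/2}$ with $\|C\|\le1$. Factor $G^{1/2}X=UY$, where $U$ has $k\le\min\{n,T\}\le N$ orthonormal columns. Let $V$ be an $N\times k$ polar factor of $RY^T$ with orthonormal columns. It maximizes $\operatorname{tr}(R^TVY)$ among all contractions, including $CU$. The perturbation $\delta A=VU^TG^{1/2}$ satisfies $\delta A^T\delta A\preceq G$, so it is admissible. Since $\delta A\,X=VY$, its squared residual is at least (20).

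(b) Take a graph with $D$ vertices, at least one edge, and clique number $\omega$. We use the cubic formulation of the clique problem from [19]. Given numbers $x_i$ on the vertices and $y_{ij}$ on the edges, form a vector $z$ with four coordinates for each edge:

$$x_i+x_j+y_{ij},\quad x_i-x_j-y_{ij},\quad-x_i+x_j-y_{ij},\quad-x_i-x_j+y_{ij}.$$

For each vertex, append $2(D-\deg i)$ pairs of coordinates $(x_i,-x_i)$. Append zeros until the length $n$ is a perfect square. These vectors form a rational subspace $\mathcal S\subset\mathbf 1^\perp$, on which

$$\|z\|^2=4(D\|x\|^2+\|y\|^2),\qquad\sum_kz_k^3=24\sum_{\text{edges}}x_ix_jy_{ij}.$$

The Motzkin–Straus theorem [20] states that the maximum of $\sum_{\text{edges}}x_i^2x_j^2$ over unit vectors is $(1-1/\omega)/2$. Maximizing over the directions of $y$ and $x$, and then over their lengths, gives

$$\Gamma\triangleq\max_{z\in\mathcal S,\ \|z\|=1}\sum_kz_k^3=\frac1D\sqrt{\tfrac23\big(1-\tfrac1\omega\big)}. \tag{21}$$

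Since $\sqrt n$ is an integer, a Householder reflection provides a rational $n\times N$ matrix $U$, with $N=n-1$, whose columns are an orthonormal basis of $\mathbf 1^\perp$. Let $P_{\mathcal S}$ be the orthogonal projector onto $\mathcal S$, and let $g_k^T$ be the rows of $(2I-P_{\mathcal S})U$. Then $\|g_k\|\le2$ and $\sum_kg_k=0$. For a small rational $\epsilon>0$, choose

$$\eta_k=1+\tfrac12\epsilon^2\|g_k\|^2,\qquad X=[\,I\ \ \ \mathbf 1/\sqrt n\,],\qquad AX-B=-\epsilon\,[\,g_1\ \cdots\ g_n\ \ 0\,].$$

If $d_k$ are the columns of $\delta A$, the squared residual is $\sum_k\|d_k-\epsilon g_k\|^2+\frac1n\|\sum_kd_k\|^2$. By convexity, its maximum is attained with $\|d_k\|=\eta_k$. Also,

$$\min_u\sum_k\|u-\epsilon g_k-d_k\|^2=\sum_k\|d_k+\epsilon g_k\|^2-\tfrac1n\Big\|\sum_kd_k\Big\|^2.$$

Adding the two expressions and optimizing over the $d_k$ gives

$$J(X)^2=2\sum_k(\eta_k^2+\epsilon^2\|g_k\|^2)-\min_u\Psi(u),\qquad\Psi(u)\triangleq\sum_k(\|u-\epsilon g_k\|-\eta_k)^2.$$

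Write $u=(1+s)v$ with $\|v\|=1$ and $s\ge-1$, and put $z_k=g_k^Tv$. All implied constants below are absolute. Each difference in $\Psi$ equals $s+O(\epsilon)$, so a minimizer has $s=O(\epsilon)$. In that range,

$$\|u-\epsilon g_k\|-\eta_k=s-\epsilon z_k-\tfrac12\epsilon^2z_k^2+O(\epsilon^3).$$

Using $\sum_kz_k=0$ and $\|z\|\le2$, we obtain

$$\Psi(u)=\big(ns^2-s\epsilon^2\|z\|^2\big)+\epsilon^2\|z\|^2+\epsilon^3\sum_kz_k^3+O(n\epsilon^4).$$

The first bracket vanishes at $s=0$ and is always at least $-O(\epsilon^4)$. If $\mu$ is the distance from $Uv$ to $\mathcal S$, then $\|z\|^2=1+3\mu^2$, and $z$ is within $3\mu$ of a unit vector of $\mathcal S$. Hence $\sum_kz_k^3\ge-\Gamma-O(\mu)$, and the value $-\Gamma$ is attained with $\mu=0$. Since $3\epsilon^2\mu^2-O(\epsilon^3\mu)\ge-O(\epsilon^4)$,

$$\min_u\Psi(u)=\epsilon^2-\epsilon^3\Gamma+O(n\epsilon^4).$$

By (21), different clique numbers give values of $\Gamma$ that differ by at least a constant times $D^{-3}$. Taking $\epsilon$ to be a small constant times $1/(nD^3)$, we recover $\omega$ from an inverse-polynomial approximation of $J(X)$. ◇

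Part (b) concerns the evaluation of the cost. It leaves open the complexity of minimizing (19) when $N<\min\{n,T\}$.

**Image separation.** Suppose several cameras observe sums of images $x_i$, each subjected to an uncertain periodic blur:

$$b_l=\sum_i(h_{li}+\delta h_{li})\circledast x_i.$$

Apply a unitary Fourier transform, and keep one frequency from each conjugate pair, with weight $\sqrt2$. The measurement from camera $l$ at a given frequency then depends only on the errors of that camera's blurs at that frequency.

A bound on the error energy of any group of paths, over any frequency band, is a Frobenius bound of the form (1). A peak-gain bound on any submatrix of paths is one spectral bound for each frequency. Lemmas 2 and 3 remain valid for complex rows, with conjugate transposes and with the phase of $r_j$ in place of its sign. Therefore, under any finite collection of such bounds that keeps the errors bounded, the worst-case separation problem is exactly a semidefinite program.

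## References

[1] A. H. Sayed and S. Chandrasekaran, Estimation in the presence of multiple sources of uncertainties with applications, *Proc. Asilomar Conf. Signals, Systems and Computers*, 1998.

[2] F. Bunea, J. Lederer, and Y. She, The group square-root Lasso: Theoretical properties and fast algorithms, *IEEE Trans. Information Theory*, vol. 60, 2014.

[3] L. El Ghaoui and H. Lebret, Robust solutions to least-squares problems with uncertain data, *SIAM J. Matrix Analysis and Applications*, vol. 18, 1997.

[4] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, Parameter estimation in the presence of bounded data uncertainties, *SIAM J. Matrix Analysis and Applications*, vol. 19, 1998.

[5] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*, Princeton University Press, 2009.

[6] D. Bertsimas and M. S. Copenhaver, Characterization of the equivalence of robustification and regularization in linear and matrix regression, *European J. Operational Research*, vol. 270, 2018.

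[7] A. Ben-Tal, A. Nemirovski, and C. Roos, Robust solutions of uncertain quadratic and conic-quadratic problems, *SIAM J. Optimization*, vol. 13, 2002.

[8] V. Bhattiprolu, E. Lee, and A. Naor, A framework for quadratic form maximization over convex sets through nonconvex relaxations, *Proc. ACM Symp. Theory of Computing*, 2021.

[9] M. Bodirsky, P. Jonsson, and T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, *Logical Methods in Computer Science*, vol. 8, 2012.

[10] D. L. Donoho, R. C. Liu, and B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Annals of Statistics*, vol. 18, 1990.

[11] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, Joint transmit beamforming for multiuser MIMO communications and MIMO radar, *IEEE Trans. Signal Processing*, vol. 68, 2020.

[12] A. Beck, Quadratic matrix programming, *SIAM J. Optimization*, vol. 17, 2007.

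[13] P. Austrin, V. Guruswami, and J. Håstad, $(2+\epsilon)$-Sat is NP-hard, *SIAM J. Computing*, vol. 46, 2017.

[14] L. Barto, J. Bulín, A. Krokhin, and J. Opršal, Algebraic approach to promise constraint satisfaction, *J. ACM*, vol. 68, 2021.

[15] I. Dinur, O. Regev, and C. Smyth, The hardness of 3-uniform hypergraph coloring, *Combinatorica*, vol. 25, 2005.

[16] R. Raz, A parallel repetition theorem, *SIAM J. Computing*, vol. 27, 1998.

[17] U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM*, vol. 45, 1998.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[19] Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, 2003.

[20] T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canadian J. Mathematics*, vol. 17, 1965.
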